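# A short finite-sample proof of FWER control for ALLSTAR on stratified samples at small corrected levels

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** The main theorem of Simionato *et al.* (2024) states that ALLSTAR, which searches $N$ candidate causal rules at the corrected level $\alpha/N$, has Family-Wise Error Rate (FWER) at most $\alpha$. This follows from a union bound if the confidence bound for each rule has its nominal coverage. However, that confidence bound comes from a normal approximation.

**Results:** We give a short, elementary proof that does not assume coverage. It applies to the estimator published by Budhathoki *et al.* (2021), in their model of samples stratified by the confounders, whenever $\alpha/N\le 6.3\times10^{-5}$. The numbers of patients and strata are arbitrary. Some restriction on the level is necessary: for $N=1$ and $\alpha=0.2$, the FWER can exceed $0.99$. We also prove in a few lines that finding a rule of largest effect is NP-hard when rule length is unrestricted and rules may test presence or absence of alterations.

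**Availability and implementation:** The proofs require no code or data.

## 1 Introduction

A search for combinations of somatic mutations that influence a cancer phenotype compares many candidates on one cohort, so some will look effective by chance. ALLSTAR (Simionato *et al.* 2024) guards against this by applying the correction of Bonferroni (1936) to the reliable effect estimator of Budhathoki *et al.* (2021). Its Theorem 1 asserts that the probability of reporting any rule with non-positive effect is at most $\alpha$.

The guarantee rests on a premise, stated in Section 2.2 of that article: the confidence interval for one rule has its nominal coverage. Budhathoki *et al.* derive the interval by a normal approximation inside one stratum. They then add pseudocounts and average over strata. That derivation does not establish coverage in finite samples, and rare mutations tested far in the tail are where the approximation is most doubtful. All the difficulty of the theorem therefore lies in this premise.

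In this article, we give a direct proof. Firstly, we reduce the theorem to a bound for one rule, with no analysis of the search procedure. If nominal coverage is granted, this proves the published statement for all parameters. This step is Bonferroni's argument, and we claim no novelty for it. Secondly, we prove the bound for one rule, for stratified samples and $\alpha/N\le6.3\times10^{-5}$. The idea is that a false positive needs either a large deviation in the single cell of greatest weight, or a much less likely deviation of a sum in which two cells tie for the greatest weight. Thirdly, we show that the statement is false for the published estimator if neither coverage nor a small level is assumed. Lastly, we give a short proof of the source's NP-hardness result.

Our proof without the coverage premise thus falls short of the full published range, part of which no proof can reach. It is also longer than a union bound that takes coverage for granted. What it offers is a complete argument from Stirling's formula and Hoeffding's lemma, with no approximation. We know of no earlier proof of the guarantee that avoids the premise.

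Finite-sample intervals are available for binomial proportions (Chen *et al.* 2007) and for effects in randomized experiments (Freidling 2026, Sandoval *et al.* 2026), but they use other formulas than ALLSTAR's. The closest work to our binomial lemma is that of Alfers and Dinges (1984) and Serov and Zubkov (2012), from which we take the combination of the beta integral with Stirling's formula. The entropy inequality in that lemma is due to Hoeffding (1963). We did not have access to the supplement of Simionato *et al.* As we recall them, its proofs use a union bound for the FWER and a reduction from satisfiability for hardness. Our reduction is a variant of that idea, which for Bayesian networks goes back to Cooper (1990).

## 2 Materials and methods

### 2.1 Causal rules

Let $\mathbf X$ be binary alterations, $\mathbf Z$ confounders with finitely many values (*strata*), and $y$ a value of the target $Y$. A *rule* $\sigma$ is a nonempty conjunction of propositions $X_i=1$ or $X_i=0$ on distinct alterations. Its effect is

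$$
e(\sigma)=\sum_z p(z)\,\big[p(y\mid\sigma=\top,z)-p(y\mid\sigma=\bot,z)\big].
$$

This quantity has a causal meaning under the admissibility conditions of Budhathoki *et al.* (2021). Our error bound does not use those conditions.

A rule splits each stratum into two *cells*, $(z,\top)$ and $(z,\bot)$. Call a patient in $(z,\top)$ a *success* if $Y=y$, and a patient in $(z,\bot)$ a success if $Y\ne y$. Write $z(c)$ for the stratum of cell $c$ and $q_c$ for its success probability. Then

$$
e(\sigma)=\sum_c p(z(c))\,\big(q_c-\tfrac12\big). \tag{1}
$$

### 2.2 Effect estimation from data

The data consist of $n$ independent patients, $n_z$ of whom are drawn from the population conditioned on $\mathbf Z=z$. The sample is *stratified* if $n_z=np(z)$ for every $z$. This is the model in which Budhathoki *et al.* define their estimator. For $\mathbf Z=\emptyset$, it is ordinary i.i.d. sampling.

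Let $\varphi$ be the standard normal density and $Q(x)=\int_x^\infty\varphi$. Suppose that cell $c$ has $m_c$ patients and $S_c$ successes, and put $M_c=m_c+2$. In our notation, the reliable estimator at level $2Q(\beta)$ is

$$
\hat e(\sigma)=\sum_c \hat p(z(c))\left(\frac{S_c+1}{M_c}-\frac12-\frac{\beta}{2\sqrt{M_c}}\right),
\qquad \hat p(z)\propto n_z+\gamma. \tag{2}
$$

The published, Laplace-corrected weights have $\gamma=4$. We also allow the uncorrected weights, $\gamma=0$.

We use two classical facts. For $S\sim\mathrm{Bin}(m,q)$ and real $\lambda$, Hoeffding's lemma (Hoeffding 1963) gives

$$
\mathbb E\exp\big(\lambda(S-mq)\big)\le\exp(m\lambda^2/8). \tag{3}
$$

For integers $0<a<M$ and $\rho=a/M$, Stirling's formula with its positive, decreasing remainder (Robbins 1955) gives

$$
\binom Ma\rho^a(1-\rho)^{M-a}\le\frac1{\sqrt{2\pi M\rho(1-\rho)}}. \tag{4}
$$

## 3 ALLSTAR: error control and hardness

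### 3.1 The FWER guarantee

The interaction graph and the maximum rule length determine a family $\mathcal R$ of $N$ candidate rules, fixed before the data are drawn. ALLSTAR chooses $\beta$ so that $2Q(\beta)=\alpha/N$. We need only one property of the algorithm: **every reported rule belongs to $\mathcal R$ and has $\hat e(\sigma)>0$** (Algorithm 1 of the source, line 12). The FWER is the probability that some reported rule has $e(\sigma)\le0$.

**Theorem 1.** *ALLSTAR with estimator (2) has FWER at most $\alpha$ under either of the following conditions.*

*(a) The estimator has nominal coverage: $\Pr(\hat e(\sigma)>e(\sigma))\le\alpha/N$ for every $\sigma\in\mathcal R$. Here the level and the sampling scheme are arbitrary.*

*(b) The sample is stratified and $\alpha/N\le2Q(4)=6.33\ldots\times10^{-5}$.*

Part (b) comes from the following bound, proved in Section 3.2.

**Proposition 2.** *If the sample is stratified, $\beta\ge4$ and $e(\sigma)\le0$, then $\Pr(\hat e(\sigma)>0)\le2Q(\beta)$.*

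*Proof of Theorem 1.* By the property above,

$$
\mathrm{FWER}\le\sum_{\sigma\in\mathcal R:\ e(\sigma)\le0}\Pr(\hat e(\sigma)>0).
$$

Each term is at most $\alpha/N$, by assumption in case (a) and by Proposition 2 in case (b). ∎

### 3.2 From one rule to one cell

We need a sharp tail bound for only one cell. It is proved in Section 3.3.

**Lemma 3.** *Let $m\ge0$, $S\sim\mathrm{Bin}(m,q)$, $M=m+2$ and $W=2\sqrt M\big(\frac{S+1}M-q\big)$. For $\beta\ge4$,*

$$
\Pr(W>\beta)\le1.8\,Q(\beta).
$$

*Proof of Proposition 2.* Condition on the cell of every patient. The $S_c$ are then independent, with laws $\mathrm{Bin}(m_c,q_c)$. Define $W_c$ as in Lemma 3, and set

$$
\mu_c=2q_c-1,\qquad w_c=\frac{n_{z(c)}+\gamma}{\sqrt{M_c}}.
$$

Strata of weight zero are discarded. By (1) and (2), $\hat e(\sigma)$ is a positive multiple of $2n\,e(\sigma)+\sum_c[w_c(W_c-\beta)+\gamma\mu_c]$. Hence $\hat e(\sigma)>0$ implies

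$$
\sum_c\big[w_c(W_c-\beta)+\gamma\mu_c\big]>0. \tag{5}
$$

Number the cells so that $w_1\ge w_2\ge\cdots$, and put $v_c=\min(w_c,w_2)$. If $W_1\le\beta$, lowering $w_1$ to $w_2$ cannot decrease the sum in (5). Therefore (5) implies

$$
W_1>\beta\qquad\text{or}\qquad\sum_c v_c(T_c-\beta)>0, \tag{6}
$$

where $T_c=W_c+\gamma\mu_c/v_c$. Lemma 3 bounds the probability of the first event by $1.8\,Q(\beta)$.

For the second event, write

$$
T_c=\frac{2(S_c-m_cq_c)+b_c}{\sqrt{M_c}},\qquad b_c=\mu_c\Big(\frac{\gamma\sqrt{M_c}}{v_c}-2\Big).
$$

We have $|b_c|\le2$. This is immediate for $\gamma=0$. For $\gamma=4$, both cells of a stratum $z$ have $M_c\le n_z+4$, so both have weight at least $\sqrt{n_z+4}$. Then $w_2\ge\sqrt{n_z+4}$ as well, and so $v_c\ge\sqrt{M_c}$, as required.

Applying (3) with $\lambda=2\beta/\sqrt{M_c}$ gives

$$
\ln\mathbb E\exp\big(\beta(T_c-\beta)\big)
\le\frac{m_c\beta^2}{2M_c}+\frac{2\beta}{\sqrt{M_c}}-\beta^2
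=1-\frac{\beta^2}2-\Big(1-\frac\beta{\sqrt{M_c}}\Big)^2
\le1-\frac{\beta^2}2<0.
$$

The ratios $r_c=v_c/w_2$ lie in $(0,1]$, and $r_1=r_2=1$. By Markov's inequality, independence and concavity of $t\mapsto t^{r_c}$, the second event in (6) has probability at most

$$
\prod_c\mathbb E\exp\big(r_c\beta(T_c-\beta)\big)
\le\exp\Big(\big(1-\tfrac{\beta^2}2\big)\sum_c r_c\Big)\le\exp(2-\beta^2).
$$

For $x\ge4$, the ratio $2x\exp(2-x^2)/\varphi(x)$ is decreasing, and it is below $0.05$ at $x=4$. Integrating from $\beta$ gives $\exp(2-\beta^2)\le0.05\,Q(\beta)$. The two probabilities thus sum to at most $1.85\,Q(\beta)$. Averaging over the conditioning completes the proof. ∎

### 3.3 The bound for one cell

*Proof of Lemma 3.* Let $j\in\{0,\dots,m\}$ be the least value of $S$ for which $W>\beta$. If there is none, we are done. Put $\rho=(j+1)/M<1$. Since $\rho-q>2/\sqrt M$, we have $j\ge1$. Differentiating the binomial tail in its parameter gives

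$$
\Pr(W>\beta)=\int_0^q f(u)\,du,\qquad f(u)=j\binom mj u^{j-1}(1-u)^{m-j}.
$$

For $0<u<q$, put $x=2\sqrt M(\rho-u)$, so that $x>\beta\ge4$. It suffices to show

$$
f(u)\le1.8\cdot2\sqrt M\,\varphi(x), \tag{7}
$$

because the substitution $u\mapsto x$ then bounds the integral by $1.8\,Q(\beta)$.

Let $D=\rho\ln\frac\rho u+(1-\rho)\ln\frac{1-\rho}{1-u}$. We have

$$
j\binom mj=\binom M{j+1}\frac{(j+1)\,j\,(m+1-j)}{M(M-1)}\le\binom M{j+1}M\rho^2(1-\rho).
$$

Together with (4) and $\rho^3(1-\rho)\le27/256$, this yields

$$
f(u)\le\frac{3\sqrt3}4\cdot\frac{2\sqrt M}{\sqrt{2\pi}}\cdot\frac{\exp(-MD)}{8u^2(1-u)}. \tag{8}
$$

We bound the numerator and denominator of the last fraction using

$$
d=|1-2u|,\qquad h=\sum_{i\ge1}\frac{d^{2i}}{2i+1}.
$$

*Numerator.* Put $a=2u-1$, $b=2\rho-1$ and

$$
I(t)=\frac{(1+t)\ln(1+t)+(1-t)\ln(1-t)}2=\sum_{i\ge1}\frac{t^{2i}}{2i(2i-1)}.
$$

Then $D=I(b)-I(a)-I'(a)(b-a)$ and $I'(a)=(1+h)a$. The series is convex in $t^2$, so $I(b)-I(a)\ge\frac{1+h}2(b^2-a^2)$. This gives Hoeffding's bound $D\ge\frac{1+h}2(b-a)^2$. Hence

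$$
MD\ge(1+h)\frac{x^2}2\ge\frac{x^2}2+8h.
$$

*Denominator.* Since $8u^2(1-u)\ge(1-d)^2(1+d)$,

$$
\ln\frac1{8u^2(1-u)}
\le d+\sum_{i\ge1}\Big(\frac{3d^{2i}}{2i}+\frac{d^{2i+1}}{2i+1}\Big)
\le d+\frac{11}2h\le\frac3{10}+8h.
$$

The second inequality uses $\frac3{2i}\le\frac{9/2}{2i+1}$ and $d<1$. The third uses $d\le\frac3{10}+\frac56d^2$ and $d^2\le3h$.

The terms $8h$ cancel in (8). As $\frac{3\sqrt3}4\exp(0.3)<1.76$, inequality (7) follows. ∎

### 3.4 Hardness of finding the best rule

**Theorem 4.** *Finding a rule of largest effect, among rules of unrestricted length with propositions $X_i=0$ and $X_i=1$, is NP-hard. This holds even when the distribution is known, $\mathbf Z=\emptyset$, the alterations are independent causes of $Y$, and each effect is computable in polynomial time.*

*Proof.* Take a 3-CNF formula with $s\ge1$ clauses. Let its variables be independent fair bits, and let $F(\mathbf x)$ be the fraction of clauses satisfied by $\mathbf x$. Add an independent bit $X_0$ with $p(X_0=1)=\varepsilon=1/(16s)$, and set $p(y\mid\mathbf x)=x_0F(\mathbf x)$. Effects can be computed clause by clause, by linearity of expectation.

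Suppose that the formula is satisfiable. The rule that specifies a satisfying assignment and $X_0=1$ forces $Y=y$, so its effect is at least $1-p(y)\ge1-\varepsilon$. In contrast, suppose a rule $\sigma$ is true at an assignment that violates some clause. Given $\sigma=\top$, that clause fails with probability at least $1/8$, so

$$
e(\sigma)\le p(y\mid\sigma=\top)\le1-\frac1{8s}=1-2\varepsilon.
$$

Every completion of a best rule therefore satisfies the formula. Completing a best rule arbitrarily and testing the result decides 3-SAT, which is NP-complete (Karp 1972). ∎

## 4 Evaluation of the assumptions

### 4.1 Failure at large corrected levels

**Proposition 5.** *There is an input with $\mathbf Z=\emptyset$, $N=1$ and $\alpha=0.2$ on which ALLSTAR with estimator (2) has FWER at least $0.998$.*

*Proof.* Let the only rule be $X_1=1$. Let the events $X_1=1$ and $Y=y$ be independent, each of probability $10^{-6}$, so that the effect is zero. Take $n=1000$. With probability at least $0.998$, neither event occurs in any patient. Since $\beta<1.3$, we then have

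$$
\hat e=\frac12-\frac1{1002}-\frac\beta{2\sqrt2}-\frac\beta{2\sqrt{1002}}>0.01,
$$

and the rule is reported. ∎

With probabilities $n^{-2}$ and $n\to\infty$, the same example has FWER tending to $1$ whenever $\beta<\sqrt2$, that is, whenever $\alpha>2Q(\sqrt2)\approx0.157$.

One might instead use the larger penalty $\beta/(2\sqrt{m_c})$ and discard rules with an empty cell. This only lowers the score, so Theorem 1(b) still holds. The unrestricted statement still fails. Take $N=1$, $\alpha=0.7$ (so $\beta<0.4$), $n=10^6$, $p(X_1=1)=3/n$ and $p(y)=0$. If the number $m$ of carriers lies in $[1,16]$, then $\sqrt m/(m+2)\ge2/9$, and the score exceeds $\frac14(\frac29-\frac15)-0.0003>0$. This happens with probability at least $1-\exp(-3)-3/17>0.77$.

### 4.2 Range of the guarantee

For $\alpha=0.05$, the level condition in Theorem 1(b) holds once $N\ge790$. The breast cancer analyses of Simionato *et al.* use $\alpha=0.05/8$ and at least 300 alterations. They have $\alpha/N<2.1\times10^{-5}$, and so meet the level condition. For other levels, replacing $\beta$ by $\max(\beta,4)$ gives FWER at most $\alpha$ on stratified samples, by Proposition 2 and the same union bound.

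If patients are sampled i.i.d. and confounders are present, we can condition on their strata. The proof then applies with $p(z)$ replaced by $n_z/n$ in (1). It controls false positives for the effect standardized to the cohort's own distribution of confounders.

Three cases are not settled here without the coverage premise:

- corrected levels between $2Q(4)$ and $2Q(\sqrt2)$;
- the population effect under unstratified sampling with confounders;
- candidate families selected from the same data, for example by mutation frequency.

## 5 Conclusions

ALLSTAR's error guarantee depends on its search only through the fact that reported rules come from a fixed family and have positive scores. For stratified samples and $\alpha/N\le2Q(4)$, we proved the guarantee with one binomial tail bound for the heaviest cell and one exponential moment bound for the capped sum. The argument needs no normal approximation, minimum cell size or coverage assumption. A restriction on the corrected level cannot be removed entirely.
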